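# THE SHARP PRICE OF BLOCKER–WITNESS ALLOCATION FOR INDEPENDENT SEQUENTIAL TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Testing a language model for consistency across prompt groups ends in one of three certificates: all groups are positive, all are negative, or two groups disagree. As the error level tends to zero, it is first-order optimal to pursue the best witness of each sign. We determine what this principle costs at a fixed error level. In our model, each group is resolved by its own sequential test, the tests are independent Markov chains with known laws, and a policy may interleave them freely. This covers groupwise confidence sequences with independent priors on unknown, unequal means. A rule using two Gittins indices per group has expected cost at most $4/3$ of the optimum, and the constant is sharp for this rule. When $r$ witnesses of each sign are required, the sharp constant is $2/(1+4^{-r}\binom{2r}{r})$. For every claim that depends only on the number of positive groups, the rule is within a factor $2$ in expected cost and a factor $5$ in budget-censored cost, at all budgets simultaneously. Exact optimization is intractable: for general tests given as finite acyclic chains, recognizing an optimal first query for the ternary certificate is PSPACE-complete.

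## 1 INTRODUCTION

Anonymous (2027) studies whether the response probabilities of $H$ representation groups all exceed $1/2$, all fall below it, or lie on both sides. That work fixes a groupwise stopping rule and varies the allocation of queries. Its allocator, ActiveOrbit, follows the weakest blocker or two opposite witnesses. On off-boundary instances with unique best witnesses, it attains the optimal leading cost in probability as the error level $\delta$ tends to zero. Behavior at a fixed $\delta$ or a finite budget is studied only by experiment.

The limit hides an interaction between the two searches. Asymptotically, the sign of a group is learned at negligible cost, so almost every query serves just one side. At a fixed error level, a query to an uncertain group may produce either witness. A group can therefore be the best one to query although it is the best candidate for neither sign. This raises the question we answer: *how much can be lost by treating the two searches separately, and can the loss be avoided efficiently?*

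We work with independent group tests of known law and compare against every adaptive interleaving of the same tests. Our contributions are:

- We **determine the worst-case price of separate index searches**. It is exactly $4/3$ for the ternary certificate, and we give the sharp constant for any number $r$ of witnesses per sign.
- We **extend the guarantee to all symmetric claims and all budgets**, with factors $2$ and $5$. Even for one-step tests, the factor $2$ improves the ratio $3+2\sqrt2\approx5.83$ of Plank & Schewior (2024).
- We **prove that exact ternary allocation is PSPACE-complete** for finite acyclic tests with rational data written in binary. The search for a single witness, in contrast, is solved by a Gittins index.
- We **introduce a lower-bound method for competing goals**. It bounds how much one query can advance both searches at once.

## 2 CERTIFICATION FROM INDEPENDENT GROUP TESTS

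### 2.1 Test Model

The *test* of group $h\in[H]$ is a countable Markov chain $s_{h,0},s_{h,1},\ldots$ with known law. A query advances the chain one step and costs $c(s)>0$ in state $s$. The chain stops at a terminal state labeled $+$ or $-$, and the group is then *resolved*. Write $\zeta_h$ for the number of steps to resolution and $L_h$ for the label.

Throughout, we assume that:

1. the chains are independent;
2. each starts unresolved and terminates almost surely;
3. both labels are reachable from every unresolved state.

The motivating example has unit costs and Bernoulli$(p_h)$ observations. The means $p_h$ have independent priors on $(0,1)\setminus\{1/2\}$. The state records the numbers of ones and zeros, and transitions follow the posterior predictive law. A group is resolved when its Jeffreys-mixture confidence sequence of level $\delta/H$ first excludes $1/2$. The priors affect only allocation and average cost. By the union bound, all labels are correct with probability at least $1-\delta$ for every fixed $p$.

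### 2.2 Claims and Costs

A *symmetric claim* is a function $f$ of the number of positive labels. Call $k\in[H]$ a *threshold* if $f(k)\ne f(k-1)$. Suppose $P$ groups have been resolved positive and $N$ negative. A threshold $k$ is *open* if $P<k\le H-N$. The resolved groups form a *certificate* when no threshold is open.

For $H\ge2r$, the *$r$-witness claim* has thresholds $r$ and $H-r+1$. Its middle answer says that each sign occurs at least $r$ times. The case $r=1$ is the *ternary claim* of the introduction.

A policy adaptively queries unresolved groups until it has a certificate. If $C$ denotes its total cost, define

$$\mathrm{OPT}=\inf\mathbb E\,C,\qquad \mathrm{OPT}_B=\inf\mathbb E\min(C,B).$$

Both infima range over all policies, and the second may use the budget $B$. The quantity $\min(C,B)$ is the budget-censored cost reported by Anonymous (2027).

## 3 TWO PRICES BRACKET THE OPTIMAL COST

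Fix one test and a sign $\sigma\in\{+,-\}$. Offer a reward $z\ge0$ for reaching the label $\sigma$, with the option of quitting at any time. Let $U^\sigma(s,z)$ be the supremum, over bounded stopping times, of expected reward minus cost from state $s$. For unresolved $s$, the Gittins index is

$$g^\sigma(s)=\max\{z:U^\sigma(s,z)=0\}\in(0,\infty).$$

The *prevailing price* after $n$ steps is its running maximum,

$$G^\sigma_{h,n}=\max\{g^\sigma(s_{h,i}):i\le n,\ i<\zeta_h\}.$$

The full trajectory of group $h$ determines its *mark* $\omega_h=(L_h,\gamma_h)$, where $\gamma_h=G^{L_h}_{h,\zeta_h}$ is its *price*. The marks are independent and do not depend on the policy.

Let $X$ be the least price of a positive group and $Y$ the least price of a negative group. Let $\mathcal H$ be the event that both signs occur.

**Proposition 1 (Cost of the ternary certificate).** *For the ternary claim in the model of Section 2,*

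$$\mathbb E\Big[X+Y-\frac{XY}{X+Y};\ \mathcal H\Big]\ \le\ \mathrm{OPT}\ \le\ \mathbb E\,[X+Y;\ \mathcal H].\tag{1}$$

The proof is in Appendix A.4. Given $X$ and $Y$, the right integrand is the expected sum of two independent exponential variables with these means. The left integrand is their expected maximum.

Unanimous outcomes are included in the cost. A group that is rarely positive has a large positive price, and this price accounts for the work of clearing it as a blocker.

## 4 PIVOT: TRACKING TWO PRICE LISTS

### 4.1 Allocation Rule

At each step, Pivot chooses any open threshold $k$ and forms two lists of unresolved groups:

- the $k-P$ groups with the smallest current $G^+$;
- the $H-N-k+1$ groups with the smallest current $G^-$.

Ties are broken by group number. The list lengths add up to one more than the number of unresolved groups, so the lists intersect. Pivot queries a group in the intersection.

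For the ternary claim, Pivot simply picks a sign that still lacks a witness and queries the cheapest candidate for that sign. For finite chains, each index is the value of a linear program, so each decision takes polynomial time. The guarantees below hold however the free choices are made.

### 4.2 Sharp Ratios for Witness Certificates

**Theorem 1 (Sharp ratio).** *In the model of Section 2, for the $r$-witness claim,*

$$\mathbb E\,C_{\rm Pivot}\le\rho_r\,\mathrm{OPT},\qquad \rho_r=\frac{2}{1+4^{-r}\binom{2r}{r}}.$$

*For each $r$, no smaller constant holds for Pivot, even with $4r$ one-step tests. In particular, the sharp ratio for the ternary claim is $\rho_1=4/3$.*

In the Bernoulli example, the bound is uniform in $H$, $\delta$, and the priors. First-order optimality does not give such a bound. If each $p_h$ is uniform on $\{0.1,0.9\}$, resolving groups one at a time costs $O(\log(H/\delta))$ in expectation, while the initial exploration of ActiveOrbit costs $2H$.

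### 4.3 Symmetric Claims and Finite Budgets

**Theorem 2 (All symmetric claims).** *In the model of Section 2, for every symmetric claim,*

$$\mathbb E\,C_{\rm Pivot}\le2\,\mathrm{OPT},\qquad \mathbb E\min(C_{\rm Pivot},B)\le5\,\mathrm{OPT}_B\quad\text{for every }B>0.$$

The proof is in Appendix A.5. Since $\rho_r\to2$, the first constant is sharp for Pivot over this class. We do not claim that $5$ is sharp.

The second bound remains informative when prior mass near $1/2$ makes $\mathrm{OPT}$ infinite. Pivot does not need to know the budget.

## 5 CAN THE OPTIMAL ALLOCATION BE COMPUTED?

A richer index might be expected to remove the factor $4/3$. The next result rules out every exact polynomial-time rule unless $\mathrm P=\mathrm{PSPACE}$.

**Theorem 3 (Exact allocation).** *Consider the ternary claim for tests given as finite acyclic chains, with rational costs and probabilities written in binary. Deciding whether a given group is the first query of some policy attaining $\mathrm{OPT}$ is PSPACE-complete.*

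The proof is in Appendix A.6. Apart from a negligible perturbation, only one group in the construction has an uncertain label. Without that group, the instance splits into two independent index problems. With it, choosing the right order of queries requires evaluating a Boolean formula at least cost.

## 6 RELATED WORK AND POSITIONING

**Pure exploration.** Garivier & Kaufmann (2016) established asymptotically optimal best-arm identification. Qiao & Tewari (2025) treated convex-hull membership, and Anonymous (2027) applied this geometry to representation groups. Those optimality results hold instance by instance as $\delta\to0$. Ours hold at each $\delta$, on average under independent priors. Xie et al. (2026) use Gittins indices for selection in LLM evaluation.

**Indices and amortization.** The index is due to Gittins (1979), and the prevailing-price argument to Weber (1992). Dumitriu et al. (2003) solved the problem of bringing one of several Markov chains to a target. Kleinberg et al. (2016) and Gupta et al. (2019) developed related amortizations for search and combinatorial selection. Equation (4) below is this classical identity. The two-sign measure in Auxiliary Lemma 1 and the slope condition in Auxiliary Lemma 2 are our additions. Jacka et al. (2011) solved a different two-sided problem exactly: the majority decision of three identical diffusions.

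**Score classification.** The two-list intersection comes from optimal $k$-of-$n$ testing with one-step tests (Ben-Dov, 1981; Salloum & Breuer, 1984). Gkenosis et al. (2018) applied it threshold by threshold, obtaining a ratio that grows with the number of thresholds. They also solved the one-step ternary problem, called *unanimous vote*, in polynomial time. Brody et al. (2026) study extensions of that problem.

Ghuge et al. (2022) obtained a constant ratio for one-step score classification. The best earlier ratio we know is $3+2\sqrt2$ (Plank & Schewior, 2024). These two algorithms fix the order of tests in advance, whereas Pivot is adaptive and allows multistage tests.

**Complexity.** Papadimitriou & Tsitsiklis (1999) proved PSPACE-hardness for restless bandits. In Theorem 3, unqueried chains do not move. Replacing universal quantifiers by random choices follows Papadimitriou (1985).

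## 7 DISCUSSION AND CONCLUSION

For independent tests, separate index searches for the two witnesses increase the expected cost by at most one third. Removing that loss exactly is PSPACE-hard in general.

The comparison holds the groupwise tests fixed. It does not cover dependent priors, stopping rules that pool evidence across groups, or policies that reopen resolved groups. The sharpness and hardness constructions use general tests, and we do not establish either for the Jeffreys test itself. Whether the ternary problem has a polynomial-time approximation scheme is left open.

## A THEORY PROOFS

### A.1 Amortizing One Test

Fix a group and drop its subscript. Let $\mathcal F_n$ be its history and $c_n=c(s_n)$. From now on, a mark may also have price zero. Write $\delta_{(\sigma,t)}$ for the point mass at the mark $(\sigma,t)$.

**Auxiliary Lemma 1 (transport of price mass).** There are adapted probability measures $\mu_n$ on marks with the following properties. The measure $\mu_0$ is the law of $(L,\gamma)$, and $\mu_n=\delta_{(L,0)}$ for $n\ge\zeta$. On $\{n<\zeta\}$,

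$$\mathbb E[\mu_{n+1}\mid\mathcal F_n]=\mu_n+\sum_{\sigma}\frac{c_n}{G_n^\sigma}\big(\delta_{(\sigma,0)}-\delta_{(\sigma,G_n^\sigma)}\big).\tag{2}$$

*Proof.* Fix $\sigma$ and drop it from $U$, $g$, and $G$. At a terminal state, $U(s,z)$ equals $z$ if the label is $\sigma$ and $0$ otherwise. At an unresolved state,

$$U(s,z)=\max\{0,\,-c(s)+\mathbb E_sU(s_1,z)\}.$$

The function $U(s,\cdot)$ is nondecreasing and $1$-Lipschitz. For $z>g(s)$ it is positive, so

$$\mathbb E_sU(s_1,z)=U(s,z)+c(s).$$

By continuity, this also holds at $z=g(s)$.

Put $u_n=U(s_n,G_n)/G_n\in[0,1]$. Then $u_0=0$, and $u_n=\mathbb I\{L=\sigma\}$ for $n\ge\zeta$.

If $G_{n+1}>G_n$, then $G_{n+1}=g(s_{n+1})$, so both $u_{n+1}$ and $U(s_{n+1},G_n)$ vanish. Hence, in every case and for every bounded function $\phi$,

$$\phi(G_{n+1})u_{n+1}=\phi(G_n)\,U(s_{n+1},G_n)/G_n.$$

On $\{n<\zeta\}$ we have $G_n\ge g(s_n)$. The conditional mean of this quantity is therefore $\phi(G_n)(u_n+c_n/G_n)$. For bounded $\phi\ge0$, summing the increments and using almost sure termination gives

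$$\mathbb E\big[\phi(\gamma)\mathbb I\{L=\sigma\}\mid\mathcal F_n\big]=\phi(G_n)u_n+\mathbb E\Big[\sum_{n\le i<\zeta}\frac{c_i\phi(G_i)}{G_i}\,\Big|\,\mathcal F_n\Big].\tag{3}$$

Prices take countably many values. For each sign, define

$$\mu_n(\sigma,0)=u_n^\sigma,\qquad \mu_n(\sigma,t)=\frac1t\,\mathbb E\Big[\sum_{n\le i<\zeta}c_i\,\mathbb I\{G_i^\sigma=t\}\,\Big|\,\mathcal F_n\Big]\quad(t>0).$$

By (3) with $\phi=1$, the total mass of sign $\sigma$ is $\Pr(L=\sigma\mid\mathcal F_n)$. Thus $\mu_n$ is a probability measure. Equation (3) at $n=0$ identifies $\mu_0$. The terminal value and (2) follow from the definition and the conditional mean of $u^\sigma_{n+1}$. □

Taking $n=0$ in (3) and using monotone convergence also gives, for every $\phi\ge0$,

$$\mathbb E\sum_{n<\zeta}c_n\phi(G_n^\sigma)=\mathbb E[\gamma\,\phi(\gamma);\,L=\sigma].\tag{4}$$

### A.2 A Lower Bound for Competing Goals

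For a vector of marks $\omega$, let $\omega^{h,\sigma,t}$ be the vector obtained by replacing the $h$th mark with $(\sigma,t)$.

Call a finite function $\psi\ge0$ of mark vectors a *potential* if it has three properties:

1. It is nondecreasing in each price.
2. It vanishes whenever the groups of price zero form a certificate.
3. For each $h$ and each choice of the other marks, there are $w^+,w^-\ge0$ with $w^++w^-\le1$ such that

$$\psi(\omega^{h,\sigma,t})-\psi(\omega^{h,\sigma,0})\le w^\sigma t\qquad\text{for both signs }\sigma\text{ and all }t\ge0.\tag{5}$$

**Auxiliary Lemma 2 (potential bound).** Every potential satisfies $\mathbb E\psi(\omega)\le\mathrm{OPT}$. If also $\psi\le B$, then $\mathbb E\psi(\omega)\le2\,\mathrm{OPT}_B$.

*Proof.* First suppose that $\psi$ is bounded, and fix a policy. When each group $h$ has been queried $n_h$ times, set

$$\Psi=\int\psi\ d(\mu_{1,n_1}\otimes\cdots\otimes\mu_{H,n_H}).$$

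Initially $\Psi=\mathbb E\psi(\omega)$. Once the policy has a certificate, $\Psi=0$, because resolved groups have price zero under their measures.

A query of cost $c$ to group $h$ changes only the $h$th factor. By independence, (2) remains valid conditionally on the whole observed history. For each fixed choice of the other marks, (2) and (5) bound the expected decrease by

$$\sum_\sigma\frac{c}{G^\sigma}\,w^\sigma G^\sigma\le c.$$

Integrating over the other marks shows that each query decreases $\Psi$ by at most its cost in conditional expectation. There are almost surely finitely many queries, so bounded convergence gives $\mathbb E\psi(\omega)\le\mathbb E\,C$.

For unbounded $\psi$, replace every price $t$ by $\min(t,M)$ inside $\psi$. This gives a bounded potential, which increases to $\psi$ as $M\to\infty$.

If $\psi\le B$, interrupt the policy just before any query that would take its cost above $B$. The interrupted policy spends at most $\min(C,B)$. It lacks a certificate only if $C>B$. Therefore

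$$\mathbb E\psi(\omega)\le\mathbb E\min(C,B)+B\Pr(C>B)\le2\,\mathbb E\min(C,B).\qquad\square$$

### A.3 Charging the Queries of Pivot

Suppose that exactly $j$ labels are positive. Let $a(j)$ be the largest threshold at most $j$. Let $b(j)=H-k+1$, where $k$ is the smallest threshold above $j$. Either value is zero if the threshold in question does not exist. A set of groups is a certificate exactly when it contains at least $a(j)$ positives and at least $b(j)$ negatives.

Let $S(\omega)$ consist of the $a(j)$ cheapest positives and the $b(j)$ cheapest negatives, with ties broken by group number. Let $K^+(\omega)$ and $K^-(\omega)$ be the total prices of these two parts, and put $K=K^++K^-$. Write $m_h$ for the number of positive labels outside group $h$.

Step $(h,n)$, for $n<\zeta_h$, is the transition of group $h$ out of $s_{h,n}$. Its *$\sigma$-vector* is $\omega^{h,\sigma,G^\sigma_{h,n}}$. Call the step *$\sigma$-useful* if $h$ belongs to the set $S$ of its $\sigma$-vector.

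**Auxiliary Lemma 3 (charging).**

(a) A step $(h,n)$ performed by Pivot for threshold $k$ is $+$-useful if $m_h\ge k-1$, and $-$-useful if $m_h\le k-1$.

(b) For any set $A$ of mark vectors, the expected total cost of all $\sigma$-useful steps whose $\sigma$-vector lies in $A$ equals $\mathbb E[K^\sigma;\,\omega\in A]$.

*Proof.* (a) Consider the other groups that end positive with a price preceding $G^+_{h,n}$ in the tie-broken order. Prevailing prices never decrease. Each such group is therefore already resolved positive or precedes $h$ in the first list. There are at most $P+(k-P-1)=k-1$ of them. If $m_h\ge k-1$, then $a(m_h+1)\ge k$, so the step is $+$-useful.

Likewise, at most $N+(H-N-k)=H-k$ other groups end negative with a price preceding $G^-_{h,n}$. If $m_h\le k-1$, then $b(m_h)\ge H-k+1$, so the step is $-$-useful.

(b) Condition on the marks outside $h$ and apply (4) with

$$\phi(t)=\mathbb I\{\omega^{h,\sigma,t}\in A,\ h\in S(\omega^{h,\sigma,t})\}.$$

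Group $h$ contributes $\mathbb E[\gamma_h;\,L_h=\sigma,\ \omega\in A,\ h\in S(\omega)]$. Summing over $h$ proves the claim. □

### A.4 Proofs of Proposition 1 and Theorem 1

Fix the $r$-witness claim. Let $A$ be the set of mark vectors in which neither sign occurs exactly $r-1$ times. Put $m_h'=H-1-m_h$. Since $H\ge2r$, at most one of $m_h$ and $m_h'$ is below $r$.

**Upper bound.** We check that every step of Pivot is $\sigma$-useful, with its $\sigma$-vector in $A$, for some sign $\sigma$.

- If $m_h,m'_h\ge r$, both vectors lie in $A$, and Auxiliary Lemma 3(a) applies.
- If $m_h=r-1$, the $+$-vector has exactly $r$ positives and lies in $A$. All its positives belong to $S$, so the step is $+$-useful.
- If $m_h\le r-2$, the step is $-$-useful by Auxiliary Lemma 3(a), and its $-$-vector lies in $A$.

The cases with $m_h'<r$ are symmetric. Auxiliary Lemma 3(b) now yields

$$\mathbb E\,C_{\rm Pivot}\le\mathbb E[K;\,\omega\in A].\tag{6}$$

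**The potential.** Suppose both signs occur at least $r$ times. Let $x_1\le\dots\le x_r$ be the smallest positive-group prices, and let $y_1\le\dots\le y_r$ be the smallest negative-group prices. With independent standard exponential variables $E_i,E_i'$, define

$$T^+=\sum_{i=1}^rx_iE_i,\qquad T^-=\sum_{i=1}^ry_iE_i',\qquad\psi=\mathbb E\max(T^+,T^-).$$

This expectation is over the exponential variables only. If one sign occurs exactly $r-1$ times, set $\psi=0$. If one sign occurs fewer than $r-1$ times, set $\psi=K$.

The first two properties of a potential are immediate. We verify (5) in the same three cases.

If $m_h=r-1$, then $\psi=0$ when $h$ is negative, and $\psi$ is $1$-Lipschitz in the price when $h$ is positive. Take $(w^+,w^-)=(1,0)$.

If $m_h\le r-2$, then $\psi$ does not depend on the prices of positive groups and is $1$-Lipschitz in each other price. Take $(w^+,w^-)=(0,1)$. The cases with $m'_h<r$ are again symmetric.

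Finally, suppose $m_h,m_h'\ge r$, and form $T^+,T^-$ from the marks outside $h$. Adding the mark $(+,t)$ replaces $x_r$ by $\theta=\min(t,x_r)$. Put $R=\sum_{i<r}x_iE_i$. Integration against the exponential tail gives

$$\mathbb E\big[\max(R+\theta E_r,T^-)-\max(R,T^-)\big]=\theta\Pr(R+\theta E_r>T^-)\le t\Pr(T^+>T^-).$$

Thus we may take $w^+=\Pr(T^+>T^-)$ and, symmetrically, $w^-=\Pr(T^->T^+)$. These add up to at most one. Auxiliary Lemma 2 gives

$$\mathbb E\psi(\omega)\le\mathrm{OPT}.\tag{7}$$

For $r=1$, the event $\{\omega\in A\}$ is $\mathcal H$. On it, $K=X+Y$ and $\psi=X+Y-XY/(X+Y)$. Equations (6) and (7) prove Proposition 1.

**The ratio.** Put $\beta_r=4^{-r}\binom{2r}{r}$. Let $F_r$ be the expected number of fair coin flips needed to see each side $r$ times. After $2r$ flips, each missing outcome takes two further flips on average. The formula for the binomial mean deviation gives

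$$F_r=2r+2\,\mathbb E|\mathrm{Bin}(2r,1/2)-r|=2r(1+\beta_r).\tag{8}$$

Generate the flips by merging two independent Poisson processes of rate one. Wald's identity gives

$$\mathbb E\max\Big(\sum_{i\le r}E_i,\ \sum_{i\le r}E_i'\Big)=F_r/2.$$

The function $(x,y)\mapsto\mathbb E\max(T^+,T^-)$ is convex. It is invariant under permutations within $x$ or $y$ and under exchanging $x$ with $y$. Replacing all $2r$ coordinates by their average $K/(2r)$ therefore cannot increase it. Hence

$$\psi\ge\frac K{2r}\cdot\frac{F_r}2=\frac K{\rho_r}$$

whenever both signs occur at least $r$ times. Elsewhere on $A$, we have $\psi=K\ge K/\rho_r$. Together with (6) and (7), this proves the inequality in Theorem 1.

**Sharpness.** Take $2r$ one-step tests with cost $1$ and fair labels. Both of their indices equal $2$. For each sign, add $r$ one-step tests that cost $2(1-\epsilon)^2$ and return that sign with probability $1-\epsilon$. For small $\epsilon$, their index is below $2$ for that sign and above $2$ for the other.

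When all biased tests return their likely signs, Pivot queries exactly those $2r$ tests. Its expected cost tends to $4r$ as $\epsilon\to0$. A competing policy queries all fair tests and fills any deficit with biased tests. By (8), its limiting expected cost is $F_r$. Since $4r/F_r=\rho_r$, the constant is sharp. □

### A.5 Proof of Theorem 2

The function $K^+$ is a potential with weights $(1,0)$, and $K^-$ is a potential with weights $(0,1)$. Every step of Pivot is useful for some sign. Auxiliary Lemmas 2 and 3 therefore give

$$\mathbb E\,C_{\rm Pivot}\le\mathbb EK^++\mathbb EK^-\le2\,\mathrm{OPT}.$$

Now fix $B$. Call group $h$ *forced* if $m_h+1$ is a threshold. Every policy must resolve every forced group. If $C_{\rm forced}$ is the total cost of resolving these groups, then

$$\mathbb E\min(C_{\rm forced},B)\le\mathrm{OPT}_B.\tag{9}$$

Consider a step $(h,n)$ of a group that is not forced. Passing from $\omega$ to its $\sigma$-vector leaves $a$ and $b$ unchanged. It either adds a group of sign $\sigma$ or weakly lowers the price of such a group. Thus $K^\sigma$ does not increase.

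Let $C^\sigma_B$ be the total cost of the $\sigma$-useful steps whose $\sigma$-vector satisfies $K^\sigma\le B$. On the event $\{K^+\le B,\ K^-\le B\}$, every step of Pivot is counted in $C_{\rm forced}$, $C_B^+$, or $C_B^-$. Consequently,

$$\min(C_{\rm Pivot},B)\le\min(C_{\rm forced},B)+\sum_\sigma\big(C_B^\sigma+B\,\mathbb I\{K^\sigma>B\}\big).$$

By Auxiliary Lemma 3(b), the summand for $\sigma$ has expectation $\mathbb E\min(K^\sigma,B)$. Since $\min(K^\sigma,B)$ is a potential bounded by $B$, this is at most $2\,\mathrm{OPT}_B$. Adding (9) gives the factor $5$. □

### A.6 Proof of Theorem 3

For acyclic tests, the Bellman recursion has polynomial depth. Its values have polynomial bit length, since the product of all input denominators is a common denominator. Depth-first evaluation therefore decides the problem in polynomial space.

For hardness, we use the PSPACE-completeness of deciding whether a quantified Boolean sentence $\Theta$ is true (Stockmeyer & Meyer, 1973). Let $\Theta'$ be a copy on fresh variables, and form

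$$\exists x_1\,\big[(x_1\wedge\Theta)\vee(\neg x_1\wedge\neg\Theta')\big].$$

Move the quantifiers to the front, and add innermost existential auxiliary variables and dummy variables. This gives

$$\exists x_1\forall y_1\cdots\exists x_v\forall y_v\ \chi,$$

with $\chi$ in conjunctive normal form. The existential player has exactly one winning first move $x_1=b^\star$, and $b^\star$ is the truth value of $\Theta$.

We construct an instance whose unique optimal first query reveals $b^\star$. It suffices to consider deterministic policies.

#### A.6.1 A Formula-Evaluation Problem

Create $n=3v$ independent *sources*, arranged in $2v$ blocks. Block $2i-1$ consists of $\mathsf X_i^0,\mathsf X_i^1$, and block $2i$ consists of $\mathsf Y_i$. Set

$$\lambda=\frac{2^{-v}}{64n^2},\qquad\epsilon=\frac\lambda{n^2},\qquad\alpha_\ell=\frac{2v+1-\ell}{4n^2}\le\frac1{4n}.$$

A source in block $\ell$ is *broken* with probability $\epsilon$. Otherwise it is a *jackpot* with probability $\alpha_\ell$ and *sound* with the remaining probability. A sound $\mathsf Y_i$ also shows a fair bit.

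Define a conjunction $\varphi$ of $m$ clauses:

- For each block, include the clause that some source in the block is sound.
- Include each clause of $\chi$. Read $x_i=b$ as "$\mathsf X_i^b$ is sound", and read $y_i=b$ as "$\mathsf Y_i$ is sound and shows $b$".
- Enlarge every clause so that any jackpot satisfies it.

A broken source satisfies no clause. An *evaluation strategy* reveals sources at unit cost and stops only when $\varphi$ is determined. Put

$$D=\sum_{\ell=1}^{2v}\prod_{i<\ell}(1-\alpha_i)\le2v.$$

**Auxiliary Lemma 4 (evaluation gap).** Some evaluation strategy has expected cost at most $D+\lambda$. Every strategy that does not begin with $\mathsf X_1^{b^\star}$ has expected cost at least $D+7\lambda$.

*Proof.* Evaluating a fixed strategy with $\epsilon=0$ changes its expected cost by at most $n^2\epsilon=\lambda$. We use these probabilities below, keeping the original requirement for $\varphi$ to be determined.

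Fix the fair bits $y$. Consider the sequence of sources revealed when all sources are sound. Given $y$, the expected cost is at least

$$\sum_i\prod_{j<i}(1-\alpha_{(j)}),\tag{10}$$

where $\alpha_{(j)}$ is the jackpot probability of the $j$th source in the sequence. Equality holds if the strategy stops at its first jackpot.

The sequence meets every block. Otherwise, making all unrevealed sources broken would falsify $\varphi$, while making one a jackpot would satisfy it.

Call the sequence *canonical* if it contains exactly one source from each block, in block order. Its value in (10) is then $D$. Every product in (10) is at least $3/4$. Deleting a second source from a block lowers (10) by at least $\frac34(1-n\alpha_1)\ge\frac12$. Correcting an adjacent inversion lowers it by at least $\frac34\cdot\frac1{4n^2}$. Thus every noncanonical sequence has value at least $D+1/(8n^2)$.

A winning existential strategy gives an evaluation strategy of cost $D$. Conversely, suppose the sequence is canonical for every $y$. Some source remains unrevealed and could be a jackpot, so $\varphi$ must have been determined true. Every clause is then satisfied by a revealed source. The choice within block $2i-1$ depends only on $y_1,\ldots,y_{i-1}$, so these choices form a winning existential strategy.

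A strategy not beginning with $\mathsf X_1^{b^\star}$ is therefore noncanonical for some $y$. Its cost is at least $D+2^{-v}/(8n^2)=D+8\lambda$. Restoring $\epsilon$ proves the lemma. □

#### A.6.2 Encoding the Formula in a Witness Search

A *trial* of price $t$ and success probability $q$ is a step that costs $tq$. It resolves its group with probability $q$, and otherwise moves to the next trial. Set

$$\theta=\frac1{4m},\qquad\kappa=\frac\lambda n,\qquad\Omega=\frac{\kappa\,\theta^{2mn}}{100m},$$

$$t_1=2-\frac\Omega2,\qquad t_{j+1}=t_j+\frac{\theta^{2(m-j)n}}{100m}\quad(1\le j\le m).$$

All these prices lie in $[1.99,2.01]$. Create $n+1$ groups whose label is always positive.

- Group $0$ has a trial of price $t_1$ and success probability $1-\kappa$, followed by a sure trial of price $t_{m+1}$.
- Group $i\in[n]$ begins with a *reveal step* of cost $\eta$, which shows the outcome $o_i$ of source $i$. It then has trials of prices $t_1,\ldots,t_m$, followed by a sure trial of price $t_{m+1}$. The probability of failing its first $j\le m$ trials is $\theta^{2j+1}$ if $o_i$ satisfies clause $j$, and $\theta^{2j}$ otherwise.

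Here $\eta=p_{\min}\Omega/(16n)$, where $p_{\min}$ is the least probability of a complete outcome vector $o$. Every trial has success probability at least $1/2$. All numbers have polynomial bit length.

Suppose $o$ is known and the reveal steps are free. The expected cost of any search is the expected total price of the successful trials it performs. Running trials in increasing order of price until the first success is therefore optimal for finding a positive witness.

Let $\nu_j(o)$ be the number of sources satisfying clause $j$. This search has expected cost

$$W(o)=t_1+\sum_{j=1}^m(t_{j+1}-t_j)\,\kappa\,\theta^{2jn+\nu_j(o)}=2-\frac\Omega2+\Omega\sum_{j=1}^m\theta^{\nu_j(o)}.$$

Hence

$$W(o)\le2-\Omega/4\ \text{ if }\varphi(o)\text{ is true},\qquad W(o)\ge2+\Omega/2\ \text{ otherwise}.\tag{11}$$

#### A.6.3 Coupling the Two Searches

Add two more groups.

- Group $J$ has one step, of cost $2$, and a fair label.
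- Group $Z$ is always negative. Its first step costs $1$ and resolves it with probability $1/2$. Otherwise, a second step costs $4$ and resolves it.

Both signs always occur, so a policy must find a witness of each.

Consider the *informed problem*, in which $o$ is known and reveal steps are free. When only one sign is missing, $J$ acts as a trial of price $4$, and the steps of $Z$ act as trials of prices $2$ and $4$. A missing positive therefore costs $W$, whether or not $J$ is available. A missing negative costs $3$ if $Z$ is untouched, and $4$ after its first failure. After failed trials in the positive groups, $W$ is replaced by another value in $[1.99,2.01]$.

**After one failure of $Z$.** Suppose both signs are missing. Querying $J$ gives expected cost $4+W/2$, while querying $Z$ gives $4+W$. A positive trial gives $q(t+4)$ plus $1-q$ times the value after failure.

Induction on the number of remaining trials shows that all these states have value at least $4.99$. Since $q\ge1/2$, starting with a trial costs at least $(5.99+4.99)/2=5.49$. The optimal value is therefore $4+W/2$.

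**At the start.** The best costs with first query $J$ or $Z$ are

$$Q_J=2+\tfrac12\cdot3+\tfrac12W=\tfrac72+\tfrac12W,$$

$$Q_Z=1+\tfrac12W+\tfrac12\big(4+\tfrac12W\big)=3+\tfrac34W.$$

The same induction shows that every state with both signs missing and $Z$ untouched has value at least $4.49$. Starting with a positive trial therefore costs at least $(4.99+4.49)/2=4.74$. The informed optimum is

$$V(o)=\min(Q_J,Q_Z)\le4.51.$$

Since $Q_J-Q_Z=(2-W)/4$, equation (11) determines the best first query. It is $Z$ when $\varphi(o)$ is true and $J$ when it is false. Every other first query loses at least $\Omega/16$.

#### A.6.4 The Optimal First Query

Return to the actual problem. A policy can use reveal steps to run the good evaluation strategy of Auxiliary Lemma 4, and then follow the informed optimum. It needs the remaining source outcomes only if the first trial of group $0$ fails. Thus

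$$\mathrm{OPT}\le\mathbb EV(o)+\eta(D+\lambda)+\eta\kappa n=\mathbb EV(o)+\eta(D+2\lambda).\tag{12}$$

Now take any policy whose first query is not the group of $\mathsf X_1^{b^\star}$. Consider its initial run of reveal steps, which may be empty. Once it has chosen its first other step, give it $o$ and make all remaining reveals free. This can only lower its best continuation cost.

If the initial run always determines $\varphi$, Auxiliary Lemma 4 bounds the policy's expected cost from below by

$$\mathbb EV(o)+\eta(D+7\lambda).\tag{13}$$

Otherwise, at some history it chooses its first other step while both values of $\varphi$ are possible. That step loses at least $\Omega/16$ for some compatible $o$. The expected loss is at least

$$p_{\min}\Omega/16=\eta n\ge\eta(D+7\lambda),$$

so (13) holds again. By (12) and (13), the group of $\mathsf X_1^{b^\star}$ is the unique optimal first query, with margin at least $5\eta\lambda$.

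It remains to make both labels reachable, as Section 2 requires. Let $C_{\max}$ be the sum of all state costs. Flip each of the $n+3$ final labels independently with probability $\eta\lambda/((n+3)C_{\max})$. A policy for either instance can be run on the other, with identical histories unless a flip occurs. The best cost with any prescribed first query therefore changes by at most $\eta\lambda$, and the optimal first query is preserved.

Thus $\Theta$ is true exactly when the group of $\mathsf X_1^1$ is an optimal first query. This proves Theorem 3. □
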